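# Federated Self-Supervised Features Almost Never Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated self-supervised learning is usually analyzed through quantities that do not change when the features are rotated, such as the loss or the learned subspace. We ask whether the features themselves converge, in the linear model used to analyze Fed-QSSL. They almost never do. With at least three clients, at least two local steps, any bounded local training time and a small enough constant step size, federated averaging has no limit for almost all data and almost all initializations. For short local training we determine the motion: the features approach a rigid rotation, whose angular velocity is cubic in the local training time and explicit in the clients' covariances. With decreasing step sizes $\alpha_r$, the features generically converge exactly when $\sum_r\alpha_r^3<\infty$. The rotation survives unbiased low-bit training and can drive the running average of the weights to zero. One alignment step at the server removes it.

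## 1. Introduction

In federated learning (FL), clients train copies of a model on private data and a server periodically averages the copies [2]. Self-supervised learning (SSL) suits this setting because the subspace it learns is fairly insensitive to differences between clients [3]. Chen, Vikalo and Wang [1] combine the two with low-bit training in Fed-QSSL, where clients share a feature extractor and each fits a personal linear classifier on it. Their analysis treats a linear extractor $x\mapsto wx$ trained by federated averaging (FedAvg). It bounds a stationarity measure and the representability of the row span of $w$.

Both quantities are unchanged when $w$ is multiplied on the left by an orthogonal matrix. A personal classifier, a stored bit pattern and an average of checkpoints all depend on the coordinates of $w$. This raises a question that those guarantees leave open: *does the feature extractor itself come to rest?*

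One might expect so, since every local gradient is orthogonal to all infinitesimal rotations of the current weights. However, the server sees only the endpoints of the local trajectories. The chord of a curved trajectory can have a rotational component even when none of its steps does. Heterogeneous clients keep tracing such curves after the global loss has settled, and the rotational components need not cancel.

Our contributions are the following.

1. We prove that, for almost all client covariances, FedAvg has no fixed point of rank two or more in its invariant ball, and fails to converge from almost every initialization. This does not require short local training or small heterogeneity (Theorem 1).
2. For short local training, we show that the iterates approach a rigid rotation exponentially fast and compute its generator. This gives an exact convergence criterion for decreasing step sizes (Theorem 2, Corollary 1).
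3. We show that low-bit training follows the same rotation, and that weight averaging can then erase the features (Theorem 3, Corollary 2).
4. We show that aligning consecutive global models restores convergence without changing the loss in any round (Corollary 3).

### 1.1 Related work

**Limits of FedAvg.** For strongly convex losses and suitable step sizes, FedAvg converges to a fixed point that generally differs from the minimizer [4, 5]. The closest work to ours is by Charles and Rush [6]. They show that the FedAvg vector field need not be a gradient, and construct piecewise quadratic losses in the plane for which it has closed integral curves when there are many local steps. We show that non-convergence is typical for a standard smooth objective, already with two local steps. Results on federated representation learning establish convergence of a subspace [7] or, with exact and aligned local minimizers, of a Gram matrix [8]. Neither object detects rotation.

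**Symmetry and drift.** Symmetries of a loss are known to constrain its gradients [9]. Net rotation produced by motion with zero angular momentum is the geometric phase of mechanics [10], and Lemma 1 is a discrete form of that idea. Separating motion along a group orbit from motion across it is standard in equivariant dynamics [11]. Attracting rotations were recently constructed for consensus on spheres over directed graphs [12]. Gradient noise is known to make learned features diffuse along rotations [13]. The motion found here needs no noise.

**Averaging and alignment.** Averaging iterates is an established way to suppress rounding noise [14]. Procrustes alignment is used to reconcile clients in distributed eigenspace estimation [15], and a related ambiguity motivates gauge-aware aggregation of low-rank adapters [16]. We apply Procrustes alignment between consecutive global models.

## 2. Preliminaries

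There are $n$ clients with weights $p_k>0$ that sum to one. Client $k$ has empirical covariance $X_k\in\mathbb R^{d\times d}$, and $\bar X=\sum_kp_kX_k$. The model is $w\in\mathbb R^{m\times d}$ with $2\le m\le d$. Up to a factor that rescales the step size, the local objective of [1, 3] is

$$\mathcal L_k(w)=\tfrac14\|X_k-w^Tw\|^2,\qquad -\nabla\mathcal L_k(w)=f_{X_k}(w),\qquad f_X(w):=w(X-w^Tw).$$

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm.

Let $\Phi(X,w)$ be the result of $E$ steps $w\leftarrow w+\alpha f_X(w)$. We call $\tau=\alpha E$ the *local training time*. One full-precision round of FedAvg is

$$w_{r+1}=F(w_r),\qquad F(w)=\sum_kp_k\Phi(X_k,w).$$

This map is polynomial, and $F(\Theta w)=\Theta F(w)$ for every $\Theta\in O(m)$. For matrices $a,b$ of the same size, write

$$a\wedge b=ab^T-ba^T .$$

A displacement $h$ is orthogonal to all infinitesimal rotations $\Omega w$, with $\Omega$ skew-symmetric, exactly when $h\wedge w=0$.

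## 3. Algorithm

We study the simplified scheme analyzed in [1], in which the server averages with fixed weights and does no fine-tuning. Step 4 is an optional addition.

> **Algorithm 1: Low-bit FedAvg for linear SSL.** In round $r=0,1,\dots$:
>
> 1. The server re-quantizes $w_r$ to $s_k$ bits, so client $k$ receives $w_r+\epsilon_{\rm re}$.
> 2. Client $k$ repeats $w\leftarrow w-\alpha(\nabla\mathcal L_k(w)+\epsilon_g)+\epsilon_w$ for $E$ steps.
> 3. The server sets $w_{r+1}$ to the $p$-weighted average of the results.
> 4. *(Optional.)* The server replaces $w_{r+1}$ by $\Theta w_{r+1}$, where $\Theta\in O(m)$ minimizes $\|\Theta w_{r+1}-w_r\|$.

The quantization errors $\epsilon_{\rm re},\epsilon_g,\epsilon_w$ vary with the client and the step.

**Remark.** Step 4 needs one $m\times m$ singular value decomposition and no communication. It is used only in Corollary 3. Quantization errors are present only in Theorem 3 and Corollary 2.

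## 4. Theoretical Analysis

All proofs are in the Appendix. We use the following normalization throughout.

**Assumption 1.** *For a fixed $\gamma\in(0,1)$, every $X_k$ lies in $\mathcal X=\{X:\gamma I\prec X\prec I\}$. Also $0<\alpha\le1/3$, and $w_0$ lies in $\mathcal B=\{w:\|w\|_2\le1\}$.*

Under this assumption $F$ maps $\mathcal B$ into itself. The first lemma expresses the rotational part of a local update as a signed area.

**Lemma 1.** *Let $v_0,\dots,v_{E-1}$ be the steps of a local run that starts at $w$. Then*

$$\Phi(X,w)\wedge w=\sum_{t<t'}v_t\wedge v_{t'} .\tag{1}$$

*Put $\kappa=\alpha^3(E^3-E)/6$ and $[A,B]=AB-BA$. As $\tau\to0$, uniformly in $E$ and in bounded $X,w$,*

$$\Phi(X,w)\wedge w=\kappa\,\big[\,ww^T,\ w(X-w^Tw)^2w^T\big]+\mathcal O(\tau^4).\tag{2}$$

Identity (1) uses only rotation invariance. It therefore also holds for minibatch gradient steps on the last linear layer of a network trained with the InfoNCE loss.

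At a fixed point of $F$, the areas of the clients must cancel. For $E=1$ there is no area. For $E\ge2$, cancellation imposes $m(m-1)/2$ equations beyond those that determine $w$ up to rotation. The next theorem shows that they can almost never be met.

**Theorem 1.** *For every $T>0$ there is $\alpha_0=\alpha_0(T,d,\gamma)>0$ with the following property. Fix $n\ge3$, weights $p_k$, $E\ge2$ and $\alpha\le\alpha_0$ with $\alpha E\le T$. Then, for Lebesgue-almost every $(X_1,\dots,X_n)\in\mathcal X^n$:*

*(i) $F$ has no fixed point of rank at least two in $\mathcal B$;*

*(ii) for almost every $w_0\in\mathcal B$, the sequence $(w_r)$ does not converge.*

*If $n>md$, conclusion (i) holds for every $\alpha\le1/3$ and every $E\ge2$.*

If each client draws at least $d$ independent samples from a distribution with a density, the exceptional set has probability zero. This includes the case where all clients sample the same distribution.

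We next describe what the iterates do. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bar X$, with orthonormal eigenvectors $u_i$, and set $\lambda_{d+1}=0$. Put $U=[u_1,\dots,u_m]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. Then $w_*=\Lambda^{1/2}U^T$ minimizes the global loss.

**Definition 1.** *Let $V=\sum_kp_k(X_k-\bar X)^2$. The rotation generator is the skew-symmetric $m\times m$ matrix*

$$(\Omega_*)_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,\sqrt{\lambda_i\lambda_j}\;u_i^TVu_j .$$

**Theorem 2.** *Suppose that $\mu=\lambda_m-\lambda_{m+1}>0$ and that $w_0U$ is invertible. There are $c,C>0$, independent of $\alpha$ and $E$, such that the following holds for $\tau\le c$. There exist $w_\tau$ and a skew-symmetric $\Omega_\tau$, both independent of $w_0$, with*

$$F(w_\tau)=e^{\Omega_\tau}w_\tau,\qquad\|w_\tau-w_*\|\le C\tau,\qquad\|\Omega_\tau-\kappa\Omega_*\|\le C\tau^4 .$$

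*For some $\Theta\in O(m)$ and all $r\ge0$,*

$$\|w_r-\Theta e^{r\Omega_\tau}w_\tau\|\le Ce^{-\mu\tau r/2}.$$

*For $n\ge2$ and almost all data, $\Omega_*$ is nonzero, and it is invertible if $m$ is even.*

For $E\ge2$ we have $\tau^3/8\le\kappa\le\tau^3/6$. Thus the loss and the row span converge exponentially, while the features keep turning by an angle of order $\tau^3$ per round. The generator vanishes when $V$ commutes with $\bar X$. In particular, it vanishes in idealized models with diagonal covariances.

**Corollary 1.** *In the setting of Theorem 2, fix $E\ge2$ and suppose $\Omega_*\ne0$. Let round $r$ use step size $\alpha_r$, where the steps are sufficiently small, decrease to zero, and satisfy $\sum_r\alpha_r=\infty$. Then $w_r^Tw_r\to w_*^Tw_*$, and $(w_r)$ converges if and only if $\sum_r\alpha_r^3<\infty$.*

For $\alpha_r\propto(r+1)^{-\beta}$ with $0<\beta\le1$, the loss always tends to its minimum. The features converge exactly when $\beta>1/3$.

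We now restore quantization, keeping the unbiasedness assumption of [1].

**Assumption 2.** *Each quantization error has mean zero given the past. The entries of $\epsilon_{\rm re}$, $\epsilon_w$ and $\alpha\epsilon_g$ are at most $\Delta$ in absolute value.*

Stochastic rounding to uniform $s_k$-bit grids on $[-1,1]$ meets the weight conditions with $\Delta=2/(2^{\min_ks_k}-1)$. The runs considered below stay inside this range.

**Theorem 3.** *Fix $E\ge2$, and suppose that $\mu>0$ and Assumption 2 holds. There are $c,C>0$ such that, if $\tau\le c$, $\|w_0-w_\tau\|\le c$ and $\delta:=\Delta\tau^{-3/2}\le1$, then for all $r\ge0$*

$$\mathbb E\|w_r-e^{r\Omega_\tau}w_\tau\|\le C\big(\|w_0-w_\tau\|+\delta(1+\tau^3r)\big).$$

When $\Omega_*\neq0$, a revolution takes order $\tau^{-3}$ rounds. So $\frac32\log_2(1/\tau)+\mathcal O(1)$ bits suffice to follow it, and further bits make the rotation more exact.

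**Corollary 2.** *In the setting of Theorem 3, let $w_0=w_\tau$ and let $\Omega_*$ be invertible. Every iterate has expected excess loss $\mathcal O(\tau^2)$, but*

$$\mathbb E\Big\|\frac1r\sum_{j<r}w_j\Big\|\le C\Big(\frac1{\tau^3r}+\delta(1+\tau^3r)\Big).$$

At $r=\lceil\delta^{-1/2}\tau^{-3}\rceil$ the bound is $\mathcal O(\sqrt\delta)$, and at full precision it tends to zero. An average of nearly optimal checkpoints can therefore be close to the zero model. Alignment prevents this.

**Corollary 3.** *In the setting of Theorem 2, Algorithm 1 with step 4 produces the same matrices $w_r^Tw_r$ as FedAvg, and its iterates converge exponentially.*

## 5. A Worked Example

We report no numerical experiments, but the effect can be computed by hand. Take $m=d=2$ and two equally weighted clients with

$$X_1=\frac18\begin{pmatrix}5&1\\1&2\end{pmatrix},\qquad X_2=\frac18\begin{pmatrix}3&-1\\-1&2\end{pmatrix}.$$

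Then $\bar X=\mathrm{diag}(1/2,1/4)$ and $V_{12}=1/64$. For any invertible $w_0\in\mathcal B$ and small enough $\tau$, the limiting angle per round is

$$\theta=\frac{\alpha^3(E^3-E)}{2304\sqrt2}+\mathcal O(\tau^4).$$

For $E\ge2$, the features approximately change sign every $\pi/\theta$ rounds, although the loss has converged. So does the output of any fixed linear classifier without a bias term.

Fed-QSSL fits its classifiers after freezing the extractor, so its final step is unaffected. The effect matters when classifiers or cached features are reused while training continues, or when checkpoints are averaged.

## 6. Conclusion and Future Work

On the linear SSL objective, multiple local steps generically prevent constant-step FedAvg from converging. For short local training the remaining motion is an explicit rotation, which the server can remove cheaply.

Theorem 1 does not cover two clients, and its threshold $\alpha_0$ is not explicit. We have not determined the limiting motion for long local training. The size of the effect in deep networks is also open.

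## A. Appendix

Section A.1 collects basic facts. Sections A.2–A.5 prove Lemma 1 and Theorems 1–3, together with their corollaries.

### A.1. Preliminaries

**Invariance of $\mathcal B$.** The function $\sigma-\alpha\sigma^3$ increases on $[0,1]$. Hence, for $w\in\mathcal B$,

$$\|w+\alpha f_X(w)\|_2\le\|w-\alpha ww^Tw\|_2+\alpha\le1.$$

Averaging preserves this bound.

**Displacements without rotation.** For $w\in\mathbb R^{\ell\times d}$ of rank $\ell$, set

$$H_w=\{h:h\wedge w=0\},\qquad N=\ell d-\ell(\ell-1)/2 .$$

The map $\Omega\mapsto(\Omega w)\wedge w=\Omega ww^T+ww^T\Omega$ is invertible on skew-symmetric matrices, so $\dim H_w=N$. The subspace $\{wB:B=B^T\}\subseteq H_w$ also has dimension $N$, so it equals $H_w$.

**The gradient flow.** We use the classical solvability of the matrix Riccati equation (see, e.g., [17]). Let $P\in\mathbb R^{\ell\times d}$ satisfy $PP^T=I$, let $\Sigma\succeq0$, and consider

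$$\dot z=z(X-z^T\Sigma z),\qquad z(0)=P.\tag{3}$$

If $\Sigma=ww^T$ is invertible and $P=\Sigma^{-1/2}w$, then $\Sigma^{1/2}z$ is the gradient flow from $w$. Likewise $\Phi(X,w)=\Sigma^{1/2}z_E$, where $z_E$ is the $E$-th Euler iterate of (3). We allow singular $\Sigma$ so that the parameter set is compact. Define

$$Y=e^{tX},\qquad\Psi=2\int_0^te^{2t'X}dt',\qquad\Gamma=\Sigma^{1/2}\big(I+\Sigma^{1/2}P\Psi P^T\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.$$

Let $L$ be the invertible solution of $\dot L=-LPY^2P^T\Gamma$ with $L(0)=I$. Then

$$L^T\Sigma L=\Gamma,\qquad z=LPY,\qquad Lv=v\ \text{ for }v\in\ker\Sigma .\tag{4}$$

For the first identity, both sides start at $\Sigma$ and solve the linear equation $\dot G=-\Gamma PY^2P^TG-GPY^2P^T\Gamma$. The second follows by substitution into (3). The third holds because $\Gamma v=0$.

**Euler error.** Consider a smooth differential equation whose parameters lie in a compact set and whose solutions exist on $[0,T]$. For small $\alpha$, the Euler error at time $\tau=\alpha E\le T$ is at most $C\alpha\tau$. The same bound holds for derivatives with respect to parameters and initial values, since differentiating the scheme gives the Euler scheme of the variational equation.

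### A.2. Proof of Lemma 1

Let $w^t$ be the local iterates. The matrix $f_X(w^t)(w^t)^T$ is symmetric, so $v_t\wedge w^t=0$. Therefore

$$v_{t'}\wedge w=-v_{t'}\wedge(w^{t'}-w)=\sum_{t<t'}v_t\wedge v_{t'}.$$

Summing over $t'$ gives (1).

Put $S=w^Tw$ and $A=X-S$. Let $f=wA$ and $f'=Df_X(w)[f]=w(A^2-AS-SA)$. Then $v_t=\alpha f+\alpha^2tf'+\mathcal O(\alpha\tau^2)$. Since $\sum_{t<t'}(t'-t)=(E^3-E)/6$, the sum in (1) equals $\kappa f\wedge f'+\mathcal O(\tau^4)$. Finally,

$$ff'^T=w(A^3-ASA)w^T-(wA^2w^T)(ww^T).$$

The first term is symmetric, so $f\wedge f'=[ww^T,wA^2w^T]$. ∎

### A.3. Proof of Theorem 1

Up to rotation, matrices of rank $\ell$ form a family of dimension $N$. We show that fixing a typical one imposes more than $N$ conditions on the data.

In Lemmas 2–4, $w\in\mathbb R^{\ell\times d}$ has rank $\ell$ with $2\le\ell\le m$, and $\|w\|_2\le1$. We write $J(X)=D_X\Phi(X,w)$.

**Lemma 2.** *The image of $J(w^Tw)$ is $H_w$. Consequently $\operatorname{rank}J\ge N$ on a dense open set. If $E\ge2$ and $ww^T$ is not a multiple of $I$, the polynomial $X\mapsto\Phi(X,w)\wedge w$ is not identically zero.*

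*Proof.* After orthogonal changes of basis, $w=[\mathrm{diag}(\sigma_1,\dots,\sigma_\ell),0]$. Set $\sigma_i=0$ for $i>\ell$, and let $X=w^Tw+\varepsilon A$.

To first order in $\varepsilon$, the local iterates are $w+\varepsilon wB_t$, where $B_0=0$ and

$$(B_{t+1})_{ij}=q_{ij}(B_t)_{ij}+\alpha A_{ij},\qquad q_{ij}=1-\alpha(\sigma_i^2+\sigma_j^2)>0.$$

Thus $A\mapsto B_E$ is a bijection of symmetric matrices, which proves the first claim. The second follows because the minors of $J$ are polynomials.

For the third, order the basis so that $\sigma_1>\sigma_2$. Take $A_{11}=A_{12}=A_{21}=1$ and all other entries zero. The increments of $B_t$ have entries $\alpha q_{ij}^tA_{ij}$, so (1) gives

$$(\Phi\wedge w)_{12}=\varepsilon^2\alpha^2\sigma_1\sigma_2\sum_{t<t'}\big(q_{11}^tq_{12}^{t'}-q_{11}^{t'}q_{12}^t\big)+\mathcal O(\varepsilon^3).$$

Every summand is positive because $q_{12}>q_{11}>0$. ∎

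**Lemma 3.** *For every $T$ there is $\alpha_0(T,d)>0$ such that $\operatorname{rank}J(X)\ge N$ for all such $w$ and all $0\preceq X\preceq I$, whenever $\alpha\le\alpha_0$ and $\alpha E\le T$.*

*Proof.* We first show that $X\mapsto z(\tau)$ in (3) has rank at least $N$, for every $\tau>0$ and $\Sigma\succeq0$. The map $X\mapsto Y=e^{\tau X}$ is a diffeomorphism onto the positive definite matrices, so we may prescribe any symmetric variation $\delta Y$. Take

$$\delta Y=YKY+P^TW+W^TP,\qquad K=P^TZP,\quad Z=Z^T,\quad WP^T=0 .$$

The pairs $(Z,W)$ form a space of dimension $N$. It suffices to show that $\delta z=0$ forces $Z=0$ and $W=0$.

Let $B=PYP^T\succ0$. By (4), the equation $\delta z=0$ reads

$$(L^{-1}\delta L+BZ)PY+W=0.$$

Multiplying on the right by $P^T$ gives $\delta L=-LBZ$, and then $W=0$. By (4), $\delta L$ vanishes on $\ker\Sigma$, so $Z$ does too.

Varying the two expressions for $\Gamma$ gives

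$$ZB\Gamma+\Gamma BZ=\Gamma P\,\delta\Psi\,P^T\Gamma .$$

Let $\Pi$ project onto the range of $\Sigma$. Then $Z=\Pi Z\Pi$, and the pseudoinverse of $\Gamma$ is $\Gamma^+=\Sigma^++\Pi P\Psi P^T\Pi$. Taking the trace against $\Gamma^+Z\Gamma^+$ yields

$$2\operatorname{tr}(Z\Sigma^+ZB)+\big\{2\operatorname{tr}(K\Psi KY)-\operatorname{tr}(K\,\delta\Psi)\big\}=0.\tag{5}$$

Now $\Psi=\psi(Y)$ with $\psi(y)=2\int_0^\tau y^{2t/\tau}dt$. Work in an eigenbasis of $Y$, with eigenvalues $y_i$. There

$$\delta\Psi_{ij}=\frac{\psi(y_i)-\psi(y_j)}{y_i-y_j}\,y_iy_jK_{ij},$$

where quotients with $y_i=y_j$ are read as limits. The braces in (5) therefore equal

$$\sum_{i,j}K_{ij}^2\,\frac{y_i^2\psi(y_j)-y_j^2\psi(y_i)}{y_i-y_j}.$$

This is nonnegative because $\psi(y)/y^2$ is decreasing. Since $B\succ0$, equation (5) forces $Z\Sigma^+Z=0$, and hence $Z=0$.

The map $\tau^{-1}D_Xz(\tau)$ extends continuously to $\tau=0$ as $\delta X\mapsto P\,\delta X$, which has rank $N$. Its $N$-th singular value is therefore bounded away from zero on the compact set

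$$0\le\tau\le T,\qquad0\preceq X\preceq I,\qquad0\preceq\Sigma\preceq I,\qquad PP^T=I.$$

The Euler version differs from it by at most $C\alpha$, so it too has rank at least $N$ for small $\alpha$. Take the smallest threshold over $\ell\le d$. ∎

**Lemma 4.** *Let $n\ge3$ and $E\ge2$. Suppose that Lemma 3 applies or that $n>md$. Let $\mathcal Y\subseteq\mathcal X^n$ be a nonempty smooth submanifold on which $\sum_kp_k\Phi(X_k,w)$ is constant. Then $\operatorname{codim}\mathcal Y\ge N$. The inequality is strict if $ww^T$ is not a multiple of $I$.*

*Proof.* Suppose $\operatorname{codim}\mathcal Y\le N$. At a point of $\mathcal Y$, let $\mathcal A$ be the space of covectors that annihilate the tangent space. It has dimension $\operatorname{codim}\mathcal Y$ and contains the row space of

$$\mathbf J=[\,p_1J(X_1),\dots,p_nJ(X_n)\,].$$

We first find a point of $\mathcal Y$ and a client $k$ with $\operatorname{rank}J(X_k)\ge N$. If Lemma 3 applies, any choice works. Otherwise $n>N$, so for some $k$ the space $\mathcal A$ contains no nonzero covector supported in block $k$. The projection of $\mathcal Y$ to that block is then a submersion at the point considered. Its image contains an open set, which meets the dense set of Lemma 2.

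At the point so found, and at nearby points of $\mathcal Y$,

$$N\le\operatorname{rank}J(X_k)\le\operatorname{rank}\mathbf J\le\dim\mathcal A\le N.$$

This proves the first claim. It also shows that $\mathcal A$ is the row space of $\mathbf J$ and that $\operatorname{im}J(X_k)=\operatorname{im}\mathbf J$. Hence a covector in $\mathcal A$ whose $k$-th block vanishes is zero. So the projection of $\mathcal Y$ to the other $n-1$ blocks is locally a submersion.

Choose two distinct clients $i,j\ne k$. The matrices $X_i$ and $X_j$ can vary independently over open balls while we remain in this part of $\mathcal Y$. By Lemma 2, we may shrink the balls so that $J$ has rank at least $N$ on both. Then

$$\operatorname{im}J(X_i)=\operatorname{im}\mathbf J=\operatorname{im}J(X_j)$$

for all such pairs. Thus $\operatorname{im}J$ is one fixed $N$-dimensional space on an open set.

Since $J$ is polynomial, its image lies in that space for every symmetric $X$. Evaluating at $X=w^Tw$ identifies the space as $H_w$. As $\Phi(w^Tw,w)=w\in H_w$, it follows that $\Phi(X,w)\wedge w=0$ for all $X$. By Lemma 2, $ww^T$ is a multiple of $I$. ∎

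**Proof of (i).** Suppose a fixed point has rank $\ell\ge2$. Rotate it so that its last $m-\ell$ rows vanish. These rows stay zero under the dynamics and can be deleted. Rotate again so that some $\ell$ columns form an upper triangular matrix with positive diagonal.

There are finitely many choices of $\ell$ and of the columns, so fix one. The resulting matrices form an open subset $\mathcal T$ of an $N$-dimensional vector space. The set

$$\{(w,X_1,\dots,X_n)\in\mathcal T\times\mathcal X^n:\ \|w\|_2\le1,\ F(w)=w\}$$

is semialgebraic. Every semialgebraic set is a finite union of smooth submanifolds [19].

Suppose the projection of this set to $\mathcal X^n$ has positive measure. Then one of the submanifolds has dimension at least $\dim\mathcal X^n$. On a nonempty open part of it, the projection to $\mathcal T$ has constant rank $\nu\le N$. Its fibers are submanifolds of $\mathcal X^n$ of codimension at most $\nu$.

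Lemma 4 gives $\nu=N$, so the image in $\mathcal T$ is open. It therefore contains some $w$ for which $ww^T$ is not a multiple of $I$. The fiber over this $w$ contradicts the strict inequality in Lemma 4. ∎

It remains to exclude limits of rank at most one.

**Lemma 5.** *If $\alpha\le\alpha_0(T,d,\gamma)$ and $\alpha E\le T$, then at every fixed point in $\mathcal B$ of rank at most one, $DF$ has an eigenvalue of modulus greater than one.*

*Proof.* At $w=0$, $DF$ is right multiplication by $\sum_kp_k(I+\alpha X_k)^E\succ I$.

Otherwise, rotate $w$ so that its only nonzero row is the first, denoted $a$. Then $\Phi(X_k,w)=wM_k$, where $M_k$ is the $E$-th Euler iterate, with $X=X_k$, of

$$\dot M=M(X-M^Ta^TaM),\qquad M(0)=I.$$

A perturbation $h$ with zero first row does not change $w^Tw$ to first order. On this invariant subspace, $DF[h]=h\bar M$ with $\bar M=\sum_kp_kM_k$. It suffices to prove $\operatorname{tr}\bar M>d$.

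With $Y$ and $\Psi$ as in Section A.1, set

$$b(t)=(1+a\Psi a^T)^{-1/2},\qquad u(t)=b(t)\int_0^tb(t')e^{2t'X}a^Tdt'.$$

Since $(1/b)'=b\,aY^2a^T$, we have $au=1-b$ and $\dot u=b^2(I-ua)Y^2a^T$. Substitution shows that the exact solution is $M=(I-ua)Y$, with $aM=b\,aY$.

Use an eigenbasis of $X$, and let $y_1\ge\dots\ge y_d$ be the eigenvalues of $Y$ at time $\tau$. In this basis $a_iu_i\ge0$, so $aYu\le y_1(1-b)$. Consequently

$$\operatorname{tr}M=\operatorname{tr}Y-aYu\ge\sum_{i\ge2}y_i+by_1\ge d-1+\gamma\tau+\frac{\|aM\|}{\|a\|}.$$

The Euler error is at most $C\alpha\tau$. For small $\alpha$ we obtain $\operatorname{tr}M_k>d-1+\|aM_k\|/\|a\|$. Average over $k$, and use $a\bar M=a$ and the triangle inequality, to get $\operatorname{tr}\bar M>d$. ∎

**Proof of (ii).** We use the standard argument for avoiding unstable fixed points [18], in a form that allows $DF$ to be singular. By (i) and Lemma 5, every fixed point in $\mathcal B$ has an eigenvalue of modulus greater than one.

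At such a point, split the space into invariant subspaces $E_1\ne0$ and $E_2$, for the eigenvalues of modulus greater than one and at most one. Choose norms in which $DF$ expands $E_1$ by at least $b_1$ and $E_2$ by at most $b_2$, where $1<b_2<b_1$.

In a small convex neighborhood, suppose two orbits differ by $(h_1,h_2)$ with $|h_1|>|h_2|$. This inequality persists, and $|h_1|$ grows geometrically, for as long as both orbits stay there. Hence the points whose orbits never leave the neighborhood form a Lipschitz graph over a subset of $E_2$. This is a null set.

Finitely many such neighborhoods cover the fixed points in $\mathcal B$. Every convergent orbit eventually enters one of the corresponding null sets. Preimages of null sets under $F$ are null, because $F$ is polynomial and $\det DF(0)\ne0$. The initializations of convergent orbits therefore form a null set. ∎

### A.4. Proof of Theorem 2 and Corollaries 1 and 3

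**Removing the rotation.** Near the orbit $O(m)w_*$, let $\Theta(w)$ be the orthogonal polar factor of $ww_*^T$, and put $\pi(w)=\Theta(w)^Tw$. Both maps are smooth. Rotating $w$ multiplies $\Theta(w)$ by the same rotation and leaves $\pi(w)$ unchanged. The map $\pi$ takes values in $H=H_{w_*}$.

On a small ball $\mathcal D=\{y\in H:\|y-w_*\|\le\rho\}$ we have $\Theta(y)=I$ and $\pi(y)=y$. Define $\hat F=\pi\circ F$ and $R=\Theta\circ F$ on $\mathcal D$. Writing $w_r=\Theta_ry_r$ turns FedAvg into

$$y_{r+1}=\hat F(y_r),\qquad\Theta_{r+1}=\Theta_rR(y_r).\tag{6}$$

**Contraction.** Let $f=f_{\bar X}$. On bounded sets, $F=\mathrm{id}+\tau f+\mathcal O(\tau^2)$ in $C^1$, uniformly in $E$. Hence, in $C^1(\mathcal D)$,

$$\hat F=\mathrm{id}+\tau\,D\pi[f]+\mathcal O(\tau^2),\qquad R=I+\tau\,D\Theta[f]+\mathcal O(\tau^2).$$

We have $f(w_*)=0$. Put $S=w_*^Tw_*$. For $h=w_*B\in H$ with $B$ symmetric,

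$$Df(w_*)[h]=w_*\big(B(\bar X-S)-BS-SB\big).$$

In the eigenbasis of $\bar X$, this multiplies $h_{ij}$ by $-(\lambda_i+\lambda_j)$ for $j\le m$, and by $-(\lambda_i-\lambda_j)$ for $j>m$. So $Df(w_*)$ preserves $H$ and is symmetric there, with eigenvalues at most $-\mu$.

On $H$, the derivative $D\pi(w_*)$ is the identity and $D\Theta(w_*)$ is zero. For small $\rho$ and $\tau$ it follows that

$$\|D\hat F(y)\|_2\le1-\mu\tau/2,\qquad\|DR(y)\|\le C(\tau\|y-w_*\|+\tau^2).$$

Since $\hat F(w_*)-w_*=\mathcal O(\tau^2)$, the map $\hat F$ sends $\mathcal D$ into itself. It has a unique fixed point $w_\tau=w_*+\mathcal O(\tau)$ there. Write $R(w_\tau)=e^{\Omega_\tau}$, with $\Omega_\tau=\mathcal O(\tau)$ skew-symmetric. Then $F(w_\tau)=e^{\Omega_\tau}w_\tau$, and

$$\|R(y)-e^{\Omega_\tau}\|\le C\big(\tau^2\|y-w_\tau\|+\tau\|y-w_\tau\|^2\big).\tag{7}$$

**Reaching the ball.** By (4), the gradient flow of the global loss from $w_0$ has Gram matrix

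$$Yw_0^T(I+w_0\Psi w_0^T)^{-1}w_0Y,\qquad Y=e^{t\bar X},\quad\Psi=\bar X^{-1}(Y^2-I).$$

Put $A_t=e^{-t\Lambda}(w_0U)^{-1}$. Then $A_t\to0$, and $A_tw_0Y\to U^T$ because $\mu>0$. Hence $A_t(I+w_0\Psi w_0^T)A_t^T\to\Lambda^{-1}$, and the Gram matrix tends to $U\Lambda U^T$. The flow thus approaches $O(m)w_*$.

On any fixed time interval, FedAvg follows this flow with error $\mathcal O(\tau)$. So $y_r\in\mathcal D$ after $\mathcal O(1/\tau)$ rounds.

From then on, $\|y_r-w_\tau\|\le Ce^{-\mu\tau r/2}$. By (6) and (7), consecutive terms of $\Theta_re^{-r\Omega_\tau}$ differ by at most $C\tau e^{-\mu\tau r/2}$. This sequence therefore converges to some $\Theta\in O(m)$, with error at most $Ce^{-\mu\tau r/2}$. The claimed estimate follows, after enlarging $C$ to cover the initial rounds.

**The generator.** Let $G=w_\tau w_\tau^T=\Lambda+\mathcal O(\tau)$. Then

$$F(w_\tau)\wedge w_\tau=e^{\Omega_\tau}G-Ge^{-\Omega_\tau}=\Omega_\tau\Lambda+\Lambda\Omega_\tau+\mathcal O(\tau\|\Omega_\tau\|).$$

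Also $w_*(X_k-S)=w_*(X_k-\bar X)$. By (2), the left side is therefore $\kappa[\Lambda,w_*Vw_*^T]+\mathcal O(\tau^4)$. This first gives $\Omega_\tau=\mathcal O(\tau^3)$, and then

$$(\lambda_i+\lambda_j)(\Omega_\tau)_{ij}=\kappa(\lambda_i-\lambda_j)\sqrt{\lambda_i\lambda_j}\,u_i^TVu_j+\mathcal O(\tau^4).$$

**Genericity.** Fix $\bar X$ with distinct eigenvalues. Then $\Omega_*$ is a polynomial on the linear space of deviations $X_k-\bar X$ with weighted mean zero. For the deviations $p_2D,-p_1D,0,\dots,0$, the matrix $V$ is a positive multiple of $D^2$. It can be any positive semidefinite matrix, so its off-diagonal entries are arbitrary.

Thus $\Omega_*$ takes every skew-symmetric value. The polynomial $\|\Omega_*\|^2$ is nonzero, and so is $\det\Omega_*$ for even $m$. Fubini's theorem completes the proof. ∎

**Proof of Corollary 1.** Put $\tau_r=\alpha_rE$, and let $\kappa_r$ be the corresponding value of $\kappa$. The iterates reach $\mathcal D$ as before.

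For fixed $E$, the map $(\hat F(y)-y)/\tau$ is smooth in $(\tau,y)$, including at $\tau=0$. Its $y$-derivative at $(0,w_*)$ is invertible, so $w_\tau$ is Lipschitz in $\tau$. Hence $e_r=\|y_r-w_{\tau_r}\|$ satisfies

$$e_{r+1}\le(1-\mu\tau_r/2)e_r+C(\tau_r-\tau_{r+1}).$$

It follows that $\sum_r\tau_re_r<\infty$ and that $e_r$ converges. The limit is zero because $\sum_r\tau_r=\infty$. So $y_r\to w_*$, and $(w_r)$ converges exactly when $(\Theta_r)$ does.

By (6) and (7),

$$\Theta_{r+1}-\Theta_r=\kappa_r\Theta_r\Omega_*+\mathcal O(\tau_r^4+\tau_re_r).$$

If $\sum_r\tau_r^3<\infty$, these increments are absolutely summable. Suppose instead that $\sum_r\tau_r^3=\infty$ and $\Theta_r\to\Theta$. Then the increments are $\kappa_r(\Theta\Omega_*+o(1))$ plus summable terms. Their partial sums are unbounded, which is impossible for orthogonal matrices. ∎

**Proof of Corollary 3.** By equivariance and induction, the aligned and unaligned iterates differ by an orthogonal factor in every round. They thus have the same Gram matrices and the same $y_r$.

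If the aligned iterate is $w_r=\Theta_ry_r$, then $\Theta_ry_{r+1}$ is a candidate in step 4. Hence $\|w_{r+1}-w_r\|\le\|y_{r+1}-y_r\|$, which decays geometrically. ∎

### A.5. Proof of Theorem 3 and Corollary 2

For fixed $E$, the output of a round is a polynomial in the quantization errors, with derivatives that are bounded on bounded sets. Its linear terms have conditional mean zero. Therefore, while $w_r$ is near the orbit of $w_*$,

$$w_{r+1}=F(w_r)+\eta_r,\qquad\|\eta_r\|\le C\Delta,\qquad\|\mathbb E_r\eta_r\|\le C\Delta^2,$$

where $\mathbb E_r$ conditions on everything before round $r$. Taylor expansion of $\pi$ and $\Theta$ replaces (6) by

$$y_{r+1}=\hat F(y_r)+\zeta_r,\qquad\Theta_{r+1}=\Theta_r(R(y_r)+\chi_r),$$

where $\zeta_r$ and $\chi_r$ obey the same two bounds as $\eta_r$.

Let $e_r=\|y_r-w_\tau\|$. Then $e_{r+1}\le(1-\mu\tau/2)e_r+C\Delta$. By induction,

$$e_r\le e_0+C\Delta/\tau\le e_0+C\sqrt\tau .$$

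For small $c$, the iterates $y_r$ therefore never leave $\mathcal D$. Squaring the recursion for $y_r$ and using the bound on the conditional mean gives $\mathbb E_re_{r+1}^2\le(1-\mu\tau/2)e_r^2+C\Delta^2$. Hence

$$\mathbb Ee_r^2\le e^{-\mu\tau r/2}e_0^2+C\Delta^2/\tau.\tag{8}$$

The rotation satisfies

$$\Theta_re^{-r\Omega_\tau}-\Theta_0=\sum_{j<r}\Theta_j\big(R(y_j)-e^{\Omega_\tau}+\chi_j\big)e^{-(j+1)\Omega_\tau}.$$

The centered parts of the $\chi_j$ contribute a martingale with root mean square norm at most $C\Delta\sqrt r$. By (7) and (8), the remaining terms have total expected norm at most $Ce_0+Cr(\Delta^2+\tau^{3/2}\Delta)$.

Both $e_0$ and $\|\Theta_0-I\|$ are at most $C\|w_0-w_\tau\|$. Substituting $\Delta=\delta\tau^{3/2}$ with $\delta\le1$ gives

$$\mathbb E\|w_r-e^{r\Omega_\tau}w_\tau\|\le C\|w_0-w_\tau\|+C\delta\big(\tau+\sqrt{\tau^3r}+\tau^3r\big),$$

which proves the theorem. ∎

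**Proof of Corollary 2.** The excess loss of $w_r$ is at most $C\|y_r-w_*\|^2$. By (8) with $e_0=0$, its expectation is $\mathcal O(\tau^2)$.

For small $\tau$, the matrix $e^{\Omega_\tau}-I=\kappa(\Omega_*+\mathcal O(\tau))$ has an inverse of norm $\mathcal O(\tau^{-3})$. Hence

$$\sum_{j<r}e^{j\Omega_\tau}=(e^{\Omega_\tau}-I)^{-1}(e^{r\Omega_\tau}-I)=\mathcal O(\tau^{-3}).$$

Divide by $r$ and apply Theorem 3 to each iterate. ∎
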